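# The time–accuracy trade-off for the distributionally robust shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shortest path problem in which the distribution of the arc costs is known only through quantile constraints on single arcs and linear expectation constraints that couple the arcs. Ketkov, Prokopyev and Burashnikov proved that this problem is polynomially solvable without the coupling constraints and NP-hard with them. We determine the price of each coupling constraint at every level of accuracy. If these constraints have rank $k$ and arbitrary signs, then for every $\rho>1$ a randomized algorithm finds a $\rho$-approximate path in time $(\rho/(\rho-1))^k$, up to a polynomial factor. Under the randomized Strong Exponential Time Hypothesis the base $\rho/(\rho-1)$ is optimal for every fixed $\rho$, even on series-parallel networks. Both results hold for the worst-case expected cost and for the worst-case conditional value at risk.

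*Keywords:* shortest path problem; distributionally robust optimization; polyhedral uncertainty; approximation algorithms; fine-grained complexity

## 1. Introduction

Consider a directed graph $G=(N,A)$ with a source $s$, a destination $t$ and a random vector $\mathbf c$ of nonnegative arc costs. Data rarely identify the distribution of $\mathbf c$. The *distributionally robust* approach therefore evaluates a path under the least favorable member of an *ambiguity set* of distributions [1].

Ketkov et al. [2] build this set from two kinds of information. Quantile constraints restrict the cost of one arc at a time, while $D_0$ expectation constraints $\mathbb E\{\mathbf{Bc}\}\le\mathbf b$ link different arcs. The matrix $\mathbf B$ typically has entries of both signs, since a confidence interval bounds the mean cost of a route from both sides. The resulting *distributionally robust shortest path problem* (DRSPP) is polynomially solvable if $D_0=0$ [2, Theorem 1]. In general it is equivalent to an NP-hard robust problem with a polyhedral uncertainty set and to a mixed-integer program [2, Theorems 2 and 3].

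These results leave open how fast the difficulty grows with $D_0$, and how much of it can be avoided by accepting a suboptimal path. We answer both questions.

### 1.1. Related literature

Bertsimas and Sim [3] solve robust problems with one budget constraint by enumerating the values of its dual multiplier. Poss [4] extends this method to $D_0$ knapsack constraints, using $|A|^{O(D_0)}$ deterministic problems for fixed $D_0$; see also Omer et al. [5]. For unweighted budgets on disjoint sets of arcs, Goerigk and Lendl [6] need only $2^{D_0}$ problems. The approximation result closest to ours is due to Elbassioni [7, Theorem 4]. It requires $\mathbf B\ge0$ and searches a geometric grid of multipliers, which for a fixed accuracy has $(\log D_0)^{\Theta(D_0)}$ points.

If the cost scenarios are listed explicitly, a polylogarithmic ratio is achievable in quasi-polynomial time [8], and a nearly matching hardness result is known [9]. That algorithm does not apply efficiently to a polytope given by inequalities, which may have exponentially many vertices.

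Disjoint budgets can count the distinct labels on a path. Hence DRSPP inherits the hardness of finding a satisfying assignment of small weight for a monotone formula. Marx [10] creates a gap for the latter problem by perfect hashing, and Guruswami et al. [11] recently sharpened his parameters. These results do not identify the base of the exponential running time. Exact bases for approximation were obtained by Esmer et al. [12] in a different setting, namely subset minimization with oracle access.

### 1.2. Our approach and contribution

For an approximation ratio $\rho>1$ we write, throughout the paper,
$$\beta:=\frac{\rho}{\rho-1}.$$
We show that each linearly independent expectation constraint multiplies the worst-case running time by $\beta$. For example, the optimal base is $11$ for a 10% error, $2$ for ratio $2$, and $10/9$ for ratio $10$. The paper is organized as follows.

- In Section 2 we state DRSPP for the conditional value at risk (CVaR), which includes the expected cost as a special case. We derive a linear description of the objective without the regularity assumptions A1 and A2 of [2].
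- In Section 3 we give a randomized $\rho$-approximation algorithm whose running time is $\beta^{\operatorname{rank}\mathbf B}$ times a polynomial (Theorem 1). For rank zero it is exact and recovers Theorem 1 of [2].
- In Section 4 we prove that no algorithm has a smaller base, unless the randomized Strong Exponential Time Hypothesis fails (Theorem 2). We also obtain matching bounds for growing ratios.

To our knowledge, neither a single-exponential approximation scheme for general $\mathbf B$ nor a sharp bound on the running time was previously known.

Both proofs use earlier ideas. The algorithm fixes dual multipliers as in [3, 4, 7], but draws them at random from a convex body defined by the instance. Its success probability is the volume ratio that appears in the covering bound of Rogers and Zong [13]. The lower bound combines the hashing device of [10] with an encoding of truth assignments that stores almost $\log_2\beta$ bits per constraint. This encoding was suggested by the optimal input distribution of the additive exponential noise channel [14].

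**Notation.** Vectors and matrices are in bold, and vector inequalities hold componentwise. The encoding length of an instance $I$ is $|I|$. A *$\rho$-approximation algorithm* may be randomized and must return, with probability at least $2/3$, a path whose value is at most $\rho$ times the optimum.

## 2. Problem formulation

### 2.1. Ambiguity set and objective function

Let $Y\subseteq\{0,1\}^A$ be the set of incidence vectors of $s$–$t$ paths. As in [2], the ambiguity set $\mathcal Q$ consists of the distributions $\mathbb Q$ on $\prod_{a\in A}[l_a,u_a]\subseteq\mathbb R^A_+$ such that
$$\mathbb E_{\mathbb Q}\{\mathbf{Bc}\}\le\mathbf b,\qquad 
\mathbb Q\{c_a\in[l_a^{(i)},u_a^{(i)}]\}\in[\underline q_a^{(i)},\overline q_a^{(i)}]\quad\forall i\in\mathcal D_a,\ a\in A .$$
Here $\mathcal D_a$ indexes finitely many subintervals of $[l_a,u_a]$, and $\mathbf B$ has $D_0$ rows and rank $k$. We assume only that the data are rational and that $Y$ and $\mathcal Q$ are nonempty.

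For a rational $\alpha\in(0,1]$, the CVaR of a cost is its mean over the worst $\alpha$-fraction of outcomes. We use the standard dual form [15]
$$\operatorname{CVaR}^{\mathbb Q}_\alpha(\mathbf c^\top\mathbf y)=\max\big\{\mathbb E_{\mathbb Q'}\{\mathbf c^\top\mathbf y\}:\ \mathbb Q=\alpha\mathbb Q'+(1-\alpha)\mathbb Q''\big\},\tag{1}$$
where $\mathbb Q'$ and $\mathbb Q''$ are distributions on $\prod_a[l_a,u_a]$. The problem is
$$\mathrm{OPT}:=\min_{\mathbf y\in Y}f(\mathbf y),\qquad f(\mathbf y):=\sup_{\mathbb Q\in\mathcal Q}\operatorname{CVaR}^{\mathbb Q}_\alpha(\mathbf c^\top\mathbf y).\tag{F}$$
For $\alpha=1$ this is the worst-case expected cost problem of [2].

### 2.2. Linear description of the objective

The next lemma plays the role of Theorem 2 in [2].

**Lemma 1.** *In polynomial time one can construct, for each $a\in A$, a rational polytope $Z_a$ and linear functions $\xi_a,m_a:Z_a\to[l_a,u_a]$ such that, for all $\mathbf y\in\{0,1\}^A$,*
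$$f(\mathbf y)=\max\Big\{\sum_{a\in A}y_a\xi_a(\mathbf z_a):\ \mathbf z_a\in Z_a\ \ \forall a\in A,\quad \mathbf B\,(m_a(\mathbf z_a))_{a\in A}\le\mathbf b\Big\}.\tag{2}$$

*Proof.* Split $[l_a,u_a]$ into *cells*: the points $l_a,u_a,l_a^{(i)},u_a^{(i)}$, and the open intervals between consecutive ones. For each of the marginals $\mathbb Q'_a,\mathbb Q''_a$ and each cell with ends $L\le U$, introduce its mass $p_0$ and its first moment $p_1$, subject to
$$p_0\ge0,\qquad Lp_0\le p_1\le Up_0 .$$
Require the masses of each marginal to sum to one. The quantile constraints for $\alpha\mathbb Q'_a+(1-\alpha)\mathbb Q''_a$ are linear in the masses. Together these constraints define $Z_a$. Let $\xi_a$ be the mean of $\mathbb Q'_a$ and $m_a$ the mean of the mixture; both are linear in the moments. Denote the feasible set of (2) by $\mathcal Z$.

Call a point of $\mathcal Z$ *proper* if every open cell has either $Lp_0<p_1<Up_0$ or $p_0=0$. Each pair $(\mathbb Q',\mathbb Q'')$ with mixture in $\mathcal Q$ yields a proper point. Conversely, each proper point comes from such a pair: place each positive mass $p_0$ at $p_1/p_0$, and let $\mathbb Q'$ and $\mathbb Q''$ be the products of their marginals. By (1), $f(\mathbf y)$ is the supremum of the objective of (2) over the proper points.

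It remains to make the proper points dense. Suppose that for some open cell one of the inequalities $Lp_0\le p_1\le Up_0$ is tight on all of $\mathcal Z$, which linear programming can detect. Eliminate this cell by adding $p_0=0$ to $Z_a$. No proper point is lost. Repeat until no remaining open cell can be eliminated. By averaging, $\mathcal Z$ now contains a point $\mathbf z^0$ at which these inequalities are strict for all remaining open cells. Then $(1-\vartheta)\mathbf z+\vartheta\mathbf z^0$ is proper for all $\mathbf z\in\mathcal Z$ and $\vartheta\in(0,1]$. ∎

In particular, $f$ can be evaluated in polynomial time.

## 3. Approximation algorithm

### 3.1. Lagrangian reformulation

For $\boldsymbol\lambda\in\mathbb R^{D_0}_+$ define
$$F(\mathbf y,\boldsymbol\lambda):=\mathbf b^\top\boldsymbol\lambda+\sum_{a\in A}\psi_a\big(y_a,(\mathbf B^\top\boldsymbol\lambda)_a\big),\qquad 
\psi_a(y,\mu):=\max_{\mathbf z\in Z_a}\{y\,\xi_a(\mathbf z)-\mu\,m_a(\mathbf z)\}.$$
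For $\boldsymbol\mu\in\mathbb R^A$ define arc costs $\mathbf w(\boldsymbol\mu)$ by $w_a(\boldsymbol\mu):=\psi_a(1,\mu_a)-\psi_a(0,\mu_a)$. Each $w_a$ is computable by linear programming, takes values in $[l_a,u_a]$, and is $2u_a$-Lipschitz in $\mu_a$.

**Lemma 2.** *One can compute in polynomial time an integer $\Gamma\ge1$ such that the following hold for all $\mathbf y\in\{0,1\}^A$, $\boldsymbol\lambda,\boldsymbol\lambda'\ge\mathbf 0$ and $r\ge0$.*

*(i) $f(\mathbf y)=\min_{\boldsymbol\lambda\ge\mathbf 0}F(\mathbf y,\boldsymbol\lambda)$, the minimum is attained in $[0,\Gamma]^{D_0}$, and $f(\mathbf y)\in\{0\}\cup[1/\Gamma,\Gamma]$.*

*(ii) $F(\mathbf y,\boldsymbol\lambda)=F(\mathbf 0,\boldsymbol\lambda)+\mathbf w(\mathbf B^\top\boldsymbol\lambda)^\top\mathbf y\ \ge F(\mathbf 0,\boldsymbol\lambda)$.*

*(iii) $F(\mathbf y,\boldsymbol\lambda+r\boldsymbol\lambda')\le F(\mathbf y,\boldsymbol\lambda)+rF(\mathbf 0,\boldsymbol\lambda')$.*

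*Proof.* The identity in (i) is linear programming duality for (2). The optimal value and some optimal dual solution have polynomial encoding length, uniformly in $\mathbf y$ [16], which gives $\Gamma$. Part (ii) holds because $\mathbf y$ is binary and $\mathbf w\ge\mathbf 0$. Finally, $F$ is a maximum of functions that are linear in $(\mathbf y,\boldsymbol\lambda)$. It is therefore subadditive and positively homogeneous, which gives (iii). ∎

By (ii), a fixed multiplier leaves a deterministic shortest path problem. By (iii), we may miss the optimal multiplier by any $\boldsymbol\lambda'\ge\mathbf 0$ for which $F(\mathbf 0,\boldsymbol\lambda')$ is small. This measure of error is independent of the unknown optimal path and requires no sign condition on $\mathbf B$.

### 3.2. Sampling the multipliers

We use the theorem of Dyer, Frieze and Kannan [17]. Given a membership oracle for a convex body, a ball inside it and a ball containing it, its volume can be estimated within a factor $1+\varepsilon$ with probability at least $1-\delta$. The time is polynomial in the dimension, the encoding length of the balls, $1/\varepsilon$ and $\log(1/\delta)$.

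We need to hit sets of exponentially small relative volume. The usual reduction from sampling to counting [18] gives a suitable multiplicative guarantee.

**Lemma 3.** *Let $K\subseteq\mathbb R^k$ be a full-dimensional polytope, given as the image of a rational polyhedron under a rational linear map, and let $\eta>0$ be rational. In time polynomial in the encoding length of these data one can draw a rational point $\hat{\boldsymbol\pi}$ such that, for every measurable $E\subseteq K$,*
$$\Pr\{\operatorname{dist}_\infty(\hat{\boldsymbol\pi},E)\le\eta\}\ge\frac{\operatorname{vol}E}{8\operatorname{vol}K}.$$

*Proof.* For any rational box $\Delta$, linear programming decides whether $K\cap\Delta$ has positive volume. If it does, linear programming also supplies the oracle and the two balls [16].

Enclose $K$ in a box and halve the box along the coordinates in cyclic order. After a polynomial number $J\ge1$ of steps all sides are at most $\eta$. At each step, estimate the volume of $K$ in each half within a factor $1+1/(4J)$, with failure probability at most $1/(8J)$ per estimate. Keep one half, chosen with probability proportional to its estimate. This choice is made from fair bits by rejection sampling, truncated so that it fails with probability at most $1/(8J)$. Output the center of the last box, or an arbitrary point if a step cannot be completed.

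A half containing a fraction $p$ of the current volume is kept with probability at least
$$\Big(1-\frac1{4J}\Big)\Big(1-\frac1{8J}\Big)\Big(1+\frac1{4J}\Big)^{-2}p\ \ge\Big(1-\frac7{8J}\Big)p .$$
Since $(1-7/(8J))^J\ge1/8$, each final box $\Delta$ is reached with probability at least $\operatorname{vol}(K\cap\Delta)/(8\operatorname{vol}K)$. Summing over the final boxes that meet $E$ proves the claim. ∎

We can now prove the main result of this section.

**Theorem 1.** *For every rational $\rho>1$, problem (F) has a $\rho$-approximation algorithm whose running time is $\beta^k$ times a polynomial in $|I|$ and the encoding length of $\rho$.*

*Proof.* If $k=0$, then $f(\mathbf y)=\mathbf w(\mathbf 0)^\top\mathbf y$ by (2), and one shortest path computation solves (F) exactly. Let $k\ge1$.

Write $\mathbf 1_a$ for the unit vector of arc $a$. By (2),
$$\max_a f(\mathbf 1_a)y_a\le f(\mathbf y)\le\sum_a f(\mathbf 1_a)y_a .$$
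Hence, if $\mathrm{OPT}=0$, a shortest path for the costs $f(\mathbf 1_a)$ has value zero. We test this first, and may then assume $1/\Gamma\le\mathrm{OPT}\le\Gamma$.

*Algorithm.* Write $\mathbf B=\mathbf{CR}$, where $\mathbf R$ consists of $k$ linearly independent rows of $\mathbf B$. For $V>0$ let
$$K_V:=\{\mathbf C^\top\boldsymbol\lambda:\ \boldsymbol\lambda\in[0,\Gamma]^{D_0},\ F(\mathbf 0,\boldsymbol\lambda)\le V\}\subseteq\mathbb R^k .$$
Dualizing the linear programs that define the $\psi_a$ expresses $K_V$ as a linear image of an explicit polyhedron. The set $K_V$ is bounded. It is also full-dimensional, because $\mathbf C$ has rank $k$ and $F(\mathbf 0,\cdot)$ is continuous and vanishes at $\mathbf 0$.

Put $r:=(\rho-1)(1+1/k)^{-2}$. Since $\mathbf w$ is Lipschitz, we can compute $\eta>0$ of polynomial encoding length such that
$$\|\boldsymbol\pi-\hat{\boldsymbol\pi}\|_\infty\le\eta\quad\Longrightarrow\quad\|\mathbf w(\mathbf R^\top\boldsymbol\pi)-\mathbf w(\mathbf R^\top\hat{\boldsymbol\pi})\|_1\le\frac{\rho-1}{(k+1)\Gamma}.\tag{3}$$
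For each value $V=(1+1/k)^i/\Gamma\le2\Gamma$, $i=0,1,\dots$, repeat the following trial $\lceil120\beta^k\rceil$ times:

1. Draw $\hat{\boldsymbol\pi}$ by applying Lemma 3 to $(1+r)K_V$.
2. Compute a shortest path $\hat{\mathbf y}$ for the costs $\mathbf w(\mathbf R^\top\hat{\boldsymbol\pi})$.

Return the path with the least value of $f$. There are polynomially many values of $V$, so the running time is as claimed.

*Probability of success.* Let $\mathbf y^*$ be optimal, and choose $\boldsymbol\lambda^*\in[0,\Gamma]^{D_0}$ with $F(\mathbf y^*,\boldsymbol\lambda^*)=\mathrm{OPT}$. Consider a value $V$ with $\mathrm{OPT}\le V\le(1+1/k)\mathrm{OPT}$. Lemma 2(ii) gives $\mathbf C^\top\boldsymbol\lambda^*\in K_V$. By convexity,
$$E:=\mathbf C^\top\boldsymbol\lambda^*+rK_V\subseteq(1+r)K_V .$$
Since $1+r\le\rho$,
$$\frac{\operatorname{vol}E}{\operatorname{vol}((1+r)K_V)}=\Big(\frac r{1+r}\Big)^k\ge\Big(\frac r\rho\Big)^k\ge e^{-2}\beta^{-k}.$$
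A trial thus lands within distance $\eta$ of $E$ with probability at least $\beta^{-k}/60$. Some trial does so with probability at least $1-e^{-2}>2/3$.

*Quality of the path.* In such a trial, $\hat{\boldsymbol\pi}$ is within $\eta$ of a point $\boldsymbol\pi=\mathbf C^\top\boldsymbol\lambda$, where $\boldsymbol\lambda=\boldsymbol\lambda^*+r\boldsymbol\lambda'$, $\boldsymbol\lambda'\ge\mathbf 0$ and $F(\mathbf 0,\boldsymbol\lambda')\le V$. Note that $\mathbf R^\top\boldsymbol\pi=\mathbf B^\top\boldsymbol\lambda$. The choice of $\hat{\mathbf y}$ and (3) give
$$\mathbf w(\mathbf B^\top\boldsymbol\lambda)^\top(\hat{\mathbf y}-\mathbf y^*)\le\frac{\rho-1}{k+1}\mathrm{OPT}.$$
Applying parts (i), (ii) and (iii) of Lemma 2 in turn, we obtain
$$f(\hat{\mathbf y})\le F(\hat{\mathbf y},\boldsymbol\lambda)\le F(\mathbf y^*,\boldsymbol\lambda)+\frac{\rho-1}{k+1}\mathrm{OPT}\le\mathrm{OPT}+rV+\frac{\rho-1}{k+1}\mathrm{OPT}.$$
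As $rV\le\frac{k}{k+1}(\rho-1)\mathrm{OPT}$, the right-hand side is at most $\rho\,\mathrm{OPT}$. ∎

Since $\beta^k\le\exp(k/(\rho-1))$, we obtain the following special cases.

**Corollary 1.** *Problem (F) can be approximated:*

*(a) within $1+\varepsilon$ in time $(1+1/\varepsilon)^k\operatorname{poly}(|I|,\log(1/\varepsilon))$, which is polynomial for fixed $\varepsilon$ and $k=O(\log|I|)$;*

*(b) within $D_0^\gamma$ in time $\exp((1+o(1))D_0^{1-\gamma})\,|I|^{O(1)}$ as $D_0\to\infty$, for every fixed $\gamma\in(0,1)$;*

*(c) within $1+k/(\kappa\log|I|)$ in polynomial time, for every fixed $\kappa>0$.*

**Remark 1.** The proof uses $Y$ only to minimize nonnegative linear costs. Theorem 1 therefore also holds for spanning trees, assignments, cuts and all other polynomially solvable 0–1 problems.

## 4. Complexity

We use the randomized forms of two standard hypotheses [19]; in both, algorithms may have bounded error. The *Exponential Time Hypothesis* (ETH) states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$. The *Strong Exponential Time Hypothesis* (SETH) states that for every $\delta>0$ there is a clause width for which satisfiability cannot be decided in time $O(2^{(1-\delta)n})$.

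To match Theorem 1, a reduction must create a gap of $\rho$ using only $(1+o(1))\,n/\log_2\beta$ expectation constraints.

### 4.1. Encoding of truth assignments

We encode assignments by integer vectors of equal sum $H$, so that a vector of sum at most $\rho H$ dominates only a few of them. For $d\ge1$ and $1\le j\le d$ let
$$H:=d+\lceil\beta d^2\rceil,\qquad X_j:=\{\mathbf x\in\mathbb Z^d_+:\ \|\mathbf x\|_1=H,\ \mathbf x\text{ has exactly }j\text{ positive entries}\}.$$

**Lemma 4.** *Suppose $\beta^d\ge2$, and let $j\in\{1,\dots,d\}$ maximize $\binom dj(\rho-1)^{-j}$. If $\mathbf x$ is uniform on $X_j$, then every $\mathbf v\in\mathbb Z^d_+$ with $\|\mathbf v\|_1\le\rho H$ satisfies*
$$\Pr\{\mathbf x\le\mathbf v\}\le6dH\beta^{-d}.$$

*Proof.* Let $T=\|\mathbf v\|_1$; we may assume $T\ge H$. Map each $\mathbf x\in X_j$ with $\mathbf x\le\mathbf v$ to a binary word as follows. For $\nu=1,\dots,d$, write $v_\nu-x_\nu$ zeros, followed by a single one if $x_\nu>0$. The word has length $T-H+j$ and contains $j$ ones.

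The word determines $\mathbf x$ from left to right. Indeed, at the start of the $\nu$-th segment we have $x_\nu=0$ exactly when the next $v_\nu$ symbols are zeros. Otherwise the position of the next one gives $x_\nu$. Hence the number of vectors of $X_j$ dominated by $\mathbf v$ is at most
$$\binom{T-H+j}{j}\le\frac{((\rho-1)H+j)^j}{j!}.$$
On the other hand,
$$|X_j|=\binom dj\binom{H-1}{j-1}=\binom dj\frac jH\binom Hj\ge\binom dj\frac{(H-j)^j}{H\,j!}.$$
Since $H-j\ge\beta d^2$,
$$\frac{(\rho-1)H+j}{H-j}=(\rho-1)\Big(1+\frac{\beta j}{H-j}\Big)\le(\rho-1)\Big(1+\frac1d\Big).$$
Therefore $\Pr\{\mathbf x\le\mathbf v\}\le eH(\rho-1)^j/\binom dj$. By the binomial theorem,
$$\sum_{i=1}^d\binom di(\rho-1)^{-i}=\beta^d-1\ge\beta^d/2,$$
so the largest term is at least $\beta^d/(2d)$. The claim follows from $2e<6$. ∎

**Lemma 5.** *For every integer $h\ge1$ there are integers $d,H,\ell\le(h\rho\beta)^{O(1)}$ with $\beta^d\le2^h(h\rho\beta)^{O(1)}$, and a random family of vectors $\mathbf x(\sigma)\in\mathbb Z^d_+$, $\sigma\in\{0,1\}^h$, each of sum $H$, that has the following property with probability at least $7/8$:*

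**(P)** *every $\mathbf v\in\mathbb Z^d_+$ with $\|\mathbf v\|_1\le\rho H$ satisfies $\mathbf x(\sigma)\le\mathbf v$ for fewer than $\ell$ strings $\sigma$.*

*The family can be generated in time polynomial in $2^h$, $\rho\beta$ and the encoding length of $\rho$.*

*Proof.* Let $d$ be the least positive integer with $\beta^d\ge6dH2^h$, where $H$ depends on $d$ as above. We have $H\le3\beta d^2$ and $\ln\beta\ge1/\rho$, so $d=O(\rho(h+\ln\rho))$. The value $d=1$ does not qualify, so minimality gives $\beta^{d-1}<6dH2^h$. Put $T:=\lfloor\rho H\rfloor$ and $\ell:=T+d+5$. Since $\rho\beta\ge4$, the stated bounds follow.

Draw the vectors $\mathbf x(\sigma)$ independently as in Lemma 4. A fixed $\mathbf v$ of sum at most $T$ dominates each of them with probability at most $2^{-h}$. It therefore dominates $\ell$ or more of them with probability at most $\binom{2^h}{\ell}2^{-h\ell}\le1/\ell!\le2^{1-\ell}$. There are $\binom{T+d}{d}\le2^{T+d}$ choices of $\mathbf v$, so (P) fails with probability at most $1/16$.

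A uniform element of $X_j$ is given by a $j$-subset of $\{1,\dots,d\}$ and a $(j-1)$-subset of $\{1,\dots,H-1\}$. Generate these by truncated rejection sampling, using a fixed element of $X_j$ in case of failure. In the stated time this adds at most $1/16$ to the total failure probability. ∎

### 4.2. Construction of the network

Let $\Phi$ be a formula in conjunctive normal form with $n$ variables and $M\ge1$ clauses, and let $1\le g\le n$. After adding dummy variables, split the variables into $g$ groups of size $h=\lceil n/g\rceil$. Apply Lemma 5 and choose a prime $q$ with $g\ell^2h<q\le2g\ell^2h$. The *fingerprint* of $\sigma\in\{0,1\}^h$ at $\theta\in\mathbb F_q$ is
$$\sigma(\theta):=\sigma_1+\sigma_2\theta+\dots+\sigma_h\theta^{h-1}.$$

For a group $i$ and an assignment $\sigma$ to it, the *chain* $(i,\sigma)$ is a directed path with one arc $a$ for each $\nu$ such that $x_\nu(\sigma)>0$. This arc has weight $\tau_a:=x_\nu(\sigma)$ and belongs to the class $A_{i\nu}$. We compose fresh copies of chains in four steps, following the pattern of Marx [10].

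1. For $\theta\in\mathbb F_q$, $\boldsymbol\omega\in\mathbb F_q^g$ and a clause $C$, let $G(\theta,\boldsymbol\omega,C)$ be the parallel composition of all chains $(i,\sigma)$ such that $\sigma(\theta)=\omega_i$ and assigning $\sigma$ to group $i$ makes a literal of $C$ true.
2. Let $G(\theta,\boldsymbol\omega)$ be the series composition of $G(\theta,\boldsymbol\omega,C)$ over all clauses $C$.
3. Let $G(\theta)$ be the parallel composition of $G(\theta,\boldsymbol\omega)$ over all $\boldsymbol\omega$.
4. Let $G^0$ be the series composition of $G(\theta)$ over all $\theta$.

A series composition with an empty member is empty, and empty members of a parallel composition are omitted. The network $G$ is the parallel composition of $G^0$ and a *bypass*, which is a path of $g$ arcs $a_1,\dots,a_g$.

Put $W:=\rho H/\alpha+1$. The bypass arcs have support $[W,W+1]$, and all other arcs have support $[0,H/\alpha]$. There are no further quantile constraints. With $\bar c_a:=\mathbb E\{c_a\}$, the $D_0=gd+1$ expectation constraints are
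$$\bar c_{a_i}+\sum_{a\in A_{i\nu}}\frac{\bar c_a}{\tau_a}\le W+1\quad(1\le i\le g,\ 1\le\nu\le d),\qquad\sum_{i=1}^g\bar c_{a_i}\ge g(W+1)-1.\tag{4}$$
They are satisfied when the bypass arcs cost $W+1$ and all other arcs cost zero, so $\mathcal Q\ne\emptyset$.

For an $s$–$t$ path $P$ in $G^0$, define $\mathbf v^i(P)\in\mathbb Z^d_+$ by letting $v^i_\nu(P)$ be the largest weight in $P\cap A_{i\nu}$, or zero if this set is empty.

**Lemma 6.** *Every $s$–$t$ path $P$ in $G^0$ has $f(P)=\alpha^{-1}\max_i\|\mathbf v^i(P)\|_1$.*

*Proof.* Take $\mathbb Q\in\mathcal Q$ and let $\zeta_i:=W+1-\bar c_{a_i}\ge0$. By (4), $\sum_i\zeta_i\le1$ and
$$\sum_{a\in P}\bar c_a\le\sum_{i,\nu}v^i_\nu(P)\sum_{a\in A_{i\nu}}\frac{\bar c_a}{\tau_a}\le\sum_i\zeta_i\|\mathbf v^i(P)\|_1\le\max_i\|\mathbf v^i(P)\|_1 .$$
By (1), the CVaR of a nonnegative cost is at most its mean divided by $\alpha$. This proves the upper bound.

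For the lower bound fix $i$. Give $a_i$ cost $W$ and the other bypass arcs cost $W+1$. From each nonempty set $P\cap A_{i\nu}$ select one arc of largest weight. With probability $\alpha$ let all selected arcs simultaneously have costs $\tau_a/\alpha$, and otherwise let them cost zero. All remaining arcs cost zero. This distribution satisfies (4), and under it the CVaR of $P$ is $\|\mathbf v^i(P)\|_1/\alpha$. ∎

**Lemma 7.** *If $\Phi$ is satisfiable, then $\mathrm{OPT}\le H/\alpha$. If $\Phi$ is unsatisfiable and (P) holds, then $\mathrm{OPT}>\rho H/\alpha$.*

*Proof.* Let $(\sigma^1,\dots,\sigma^g)$ satisfy $\Phi$. For each $\theta$ take the branch with $\omega_i=\sigma^i(\theta)$ for all $i$. For each clause take a chain $(i,\sigma^i)$ that satisfies it. The resulting path has $\mathbf v^i(P)\le\mathbf x(\sigma^i)$ for every $i$, so its value is at most $H/\alpha$ by Lemma 6.

Conversely, assume (P) and let $f(P)\le\rho H/\alpha$. The bypass costs at least $W$, so $P$ lies in $G^0$. Let $\mathcal L_i$ be the set of all $\sigma$ such that $P$ traverses a copy of the chain $(i,\sigma)$. Each $\sigma\in\mathcal L_i$ has $\mathbf x(\sigma)\le\mathbf v^i(P)$, and $\|\mathbf v^i(P)\|_1\le\rho H$ by Lemma 6. Hence $|\mathcal L_i|<\ell$.

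Two distinct strings have equal fingerprints at fewer than $h$ points. Since $q>g\ell^2h$, there is a $\theta$ at which the fingerprint is injective on every $\mathcal L_i$. Let $\boldsymbol\omega$ be the branch that $P$ takes in $G(\theta)$. Each $\mathcal L_i$ contains at most one string with fingerprint $\omega_i$ at $\theta$. Call it $\sigma^i$, and choose $\sigma^i$ arbitrarily if there is none.

For each clause $C$, the path crosses $G(\theta,\boldsymbol\omega,C)$ along some chain $(i,\sigma)$. Then $\sigma\in\mathcal L_i$ and $\sigma(\theta)=\omega_i$, so $\sigma=\sigma^i$. Thus $(\sigma^1,\dots,\sigma^g)$ satisfies every clause. ∎

The network has at most $q^{g+1}Mg2^hd+g$ arcs, and $gh\le n+g$. By Lemma 5,
$$\beta^{D_0}\le2^n(n\rho\beta)^{O(g)},\qquad|A|\le M\,2^{n/g}(n\rho\beta)^{O(g)},\tag{5}$$
with absolute constants. The construction takes time polynomial in the second bound and in the encoding lengths of $\rho$ and $\alpha$.

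### 4.3. Optimality of the running time

**Theorem 2.** *Fix rational numbers $\rho>1$ and $\alpha\in(0,1]$, and let $\delta\in(0,1)$. Under randomized SETH, problem (F) has no $\rho$-approximation algorithm with running time*
$$\beta^{(1-\delta)D_0}\,|I|^{O(1)}.$$
*This holds even if $G$ is series-parallel, only support constraints are imposed on individual arcs, and just one row of $\mathbf B$ has negative entries.*

*Proof.* Suppose that such an algorithm exists. Given $\Phi$, build the instance above with $g=\lceil\sqrt n\,\rceil$. Run the algorithm and answer "satisfiable" exactly when the returned path has value at most $\rho H/\alpha$. By Lemmas 5 and 7, the answer is correct with probability at least $2/3$.

By (5), $\beta^{D_0}\le2^{n+o(n)}$, and the instance is built in time $2^{o(n)}M^{O(1)}$. The total time is therefore $2^{(1-\delta)n+o(n)}M^{O(1)}$, regardless of the clause width. This contradicts randomized SETH. ∎

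Since $k\le D_0$, the base in Theorem 1 is optimal. The instances also satisfy assumptions A1 and A2 of [2], so for $\alpha=1$ the bound applies to the original model.

The same construction shows that parts (b) and (c) of Corollary 1 are sharp.

**Corollary 2.** *Fix a rational $\alpha\in(0,1]$.*

*(a) Under randomized SETH, for all rational $\gamma,\delta\in(0,1)$, no algorithm approximates (F) within $D_0^\gamma$ in time $\exp((1-\delta)D_0^{1-\gamma})\,|I|^{O(1)}$.*

*(b) Under randomized ETH, no polynomial-time algorithm approximates (F) within $|I|^{\varepsilon(|I|)}+\varepsilon(|I|)\,D_0/\log|I|$, for any positive function $\varepsilon$ tending to zero.*

*Proof.* (a) Choose an integer $D$ with $D^{1-\gamma}=(1+\delta+o(1))\,n\ln2$. Use $\rho=\lceil D^\gamma\rceil$ and $g=\lceil\sqrt n\,\rceil$. From (5) and $\ln\beta\ge1/\rho$ we get $D_0\le(1+o(1))\rho n\ln2\le D$ for large $n$. Repeat a constraint until $D_0=D$. The assumed algorithm then decides $\Phi$ in time $2^{(1-\delta^2+o(1))n}M^{O(1)}$, contradicting randomized SETH.

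(b) Let $\Phi$ be a 3-CNF formula, let $g$ be a constant, and use $\rho=2^{\lceil n/g^2\rceil}$. For large $n$, (5) gives $|I|\le2^{O(n/g)}$ and $D_0=O(\rho n)$, with absolute constants. If necessary, extend the bypass by arcs with support $[W,W+1]$ that appear in no expectation constraint, until $|I|\ge2^{n/g}$. The assumed ratio is then at most $2^{o(n)}+o(\rho)$, which is less than $\rho$ for large $n$. So 3-SAT can be decided in time $2^{O(n/g)}$ for every $g$, contradicting randomized ETH. ∎

**Remark 2.** Hardness within $|I|^{o(1)}$ alone already follows from [11]. The new part of Corollary 2(b) is the term $D_0/\log|I|$, which matches Corollary 1(c).

## 5. Conclusion

For the ambiguity sets of [2], a $\rho$-approximate path can be found in time $(\rho/(\rho-1))^k$, up to a polynomial factor, where $k$ is the rank of the expectation constraints. Under randomized SETH this base cannot be lowered for any fixed $\rho$. Quantile constraints and the choice of the CVaR level affect only the polynomial factor.

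Two questions remain open. The first is whether a deterministic algorithm can attain the same base. The second is whether the base can be lowered for shortest paths when $\mathbf B\ge0$, since our reduction uses one lower bound on a sum of expected costs.
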